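# Global Convergence Analysis for Learning Orthonormal Butterfly Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Butterfly networks are sparse deep linear networks modelled on the fast Fourier transform (FFT). They are commonly trained by gradient descent, but beyond two layers this training has had no global guarantee. We give one by making every layer but one blockwise orthonormal, an idea that Qin, Tan and Zhu used for the local analysis of dense networks. We prove that the loss then has no spurious local minimum, for any depth, any widths and any representable target. This is false for the usual unconstrained weights. For unit widths and targets without zero entries, which include the Fourier and Hadamard transforms, we further prove that every saddle is strict, with explicit curvature bounds. Riemannian gradient descent therefore recovers the FFT from almost every initialization, and its perturbed version does so from any initialization in polynomial time. Examples show that the strict saddle property can fail if either extra hypothesis is removed.

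## I. Introduction

Writing an $n\times n$ matrix as a product of $\log_2 n$ sparse butterfly factors serves several purposes: (i) it describes the FFT and other fast transforms [1], (ii) it compresses oscillatory operators [2], and (iii) it supplies cheap trainable layers for neural networks [3], [4].

There are two ways to find the factors. Hierarchical methods [2], [5]–[8] compute low-rank approximations of submatrices, one level at a time, and their errors are well understood. End-to-end methods run gradient descent on all factors together, as one does when the butterfly is part of a larger model. Dao et al. [1] observed that such training can rediscover the Cooley–Tukey FFT.

The second approach lacks a theory, as Le et al. [6] point out. Fixed-support factorization is NP-hard in general, and benign landscapes were established in [9] for certain supports with two factors. The landscape analysis of [4] holds the butterfly weights fixed. Results for dense linear networks [10], [11] use perturbations that violate the sparsity pattern. To our knowledge, no global guarantee is known for gradient training of a deep butterfly, even when the target is the Fourier matrix and the permutation is given.

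**Our contribution.** We solve this problem with an idea of Qin, Tan and Zhu [12]. They constrain all layers of a dense linear network except one to be orthonormal, give the free layer its own learning rate, and prove local linear convergence of Riemannian gradient descent (RGD). We impose the constraint at each hidden vertex of a sparse network, which costs no expressive power. For every network with at most one path between any two vertices, we prove the following.

- Every local minimum is global, for all widths and all representable targets (Theorem 1).
- For unit widths and targets whose connected entries are nonzero, RGD converges globally from almost every initialization. Perturbed RGD converges from every initialization, in time polynomial in the size, the depth and the inverse of the smallest entry (Theorem 2).

Section IV shows that the first result depends on orthonormality.

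**Notation.** The field $\mathbb F$ is $\mathbb R$ or $\mathbb C$, and $(\cdot)^H$ is the conjugate transpose. Gradients refer to $\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}(X^HY)$. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The submatrix of $A$ with rows $I$ and columns $J$ is $A(I,J)$.

## II. Riemannian Gradient Descent for Orthonormal Butterfly Networks

**Problem statement.** A *unique-path network* is a finite directed acyclic graph, without isolated vertices, that has at most one directed path between any two vertices. Its sources are *inputs*, its sinks are *outputs*, and its other vertices are *hidden*. There are at most $n$ inputs and at most $n$ outputs, and every path has at most $L$ edges.

Each vertex $v$ has a width $r_v$, equal to $1$ for inputs and outputs. An edge $v\to c$ carries a weight $W_{vc}\in\mathbb F^{r_c\times r_v}$, and $W_v$ is the vertical stack of these weights over the children $c$ of $v$. The network computes the matrix $M$ whose entry $M_{ij}$ is the product of the weights on the path from input $j$ to output $i$. The entry is zero if there is no such path.

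The main example is the *dyadic butterfly* with $n=2^L$. Its vertices are the pairs $(I,J)$ of dyadic subintervals of $\{1,\dots,n\}$ with $|I||J|=n$. The children of $(I,J)$ are $(I_1,J^+)$ and $(I_2,J^+)$, where $I_1,I_2$ are the halves of $I$ and $J^+$ is the dyadic parent of $J$. Inputs have $|J|=1$ and outputs have $|I|=1$.

With unit widths, this is the butterfly of [1] up to reindexing. It represents the Fourier and Hadamard matrices after bit reversal of indices. Larger widths give the factorizations of [2]. Mixed-radix FFT graphs, square Monarch matrices [3] and dense networks (a chain of wide vertices) are also unique-path networks.

Let $I_v$ be the set of outputs reachable from $v$, and $J_v$ the set of inputs that reach $v$. We assume $r_v\le\sum_c r_c$ at hidden vertices, since additional width is redundant.

**Definition 1 (Data model).** The inputs $X$ satisfy $XX^H=\mathrm I$, and $Y=AX$, where $A$ is computed by the network with some arbitrary weights. We normalize $\|A\|_F=\|Y\|_F=1$.

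Every path from $J_v$ to $I_v$ passes through $v$. Hence $A_v:=A(I_v,J_v)$ has rank at most $r_v$.

Let $z$ collect the weights leaving the inputs, and $W$ those leaving hidden vertices. We study

$$\min_{W,z}\ g(W,z)=\tfrac12\|MX-Y\|_F^2=\tfrac12\|M-A\|_F^2\quad\text{s.t. } W_v^HW_v=\mathrm I\ \text{ for hidden } v. \tag{1}$$

The first layer $z$ is free. Any weights can be made feasible without changing $M$: proceed backwards from the outputs, take a QR factorization of each $W_v$, and absorb its triangular factor into the incoming edges. Thus the minimum in (1) is zero.

**Stiefel manifold.** Each $W_v$ lies on a Stiefel manifold with tangent space $\{\Delta:\Delta^HW_v+W_v^H\Delta=0\}$. Let $\mathcal P_v$ be the orthogonal projection onto this space. We use the polar retraction

$$\operatorname{Retr}_{W_v}(\Delta)=(W_v+\Delta)(\mathrm I+\Delta^H\Delta)^{-1/2}.$$

For unit width the manifold is a sphere and the retraction is normalization.

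**Riemannian gradient descent (RGD).** The free layer has learning rate $1$. All hidden vertices are then updated simultaneously with learning rate $\mu$:

$$\begin{aligned} z^{(t+1)}&=z^{(t)}-\nabla_zg(W^{(t)},z^{(t)}),\\ W_v^{(t+1)}&=\operatorname{Retr}_{W_v^{(t)}}\!\big(-\mu\,\mathcal P_v\nabla_{W_v}g(W^{(t)},z^{(t+1)})\big). \end{aligned} \tag{2}$$

## III. Convergence Analysis

The children of a vertex reach disjoint sets of outputs. We may therefore split each input into one copy per child, and split the corresponding column of $A$ in the same way. This leaves $g$ and the blocks $A_v$ unchanged, and still $|J_v|\le n$. From now on each input $j$ has a single child $h(j)$ and a weight $z_j$.

Set $U_i=1$ at outputs. At hidden vertices define

$$Q_v=\operatorname{diag}(U_c)_{c\text{ child of }v},\qquad U_v=Q_vW_v .$$

Both matrices have orthonormal columns and rows indexed by $I_v$. For $j\in J_v$ put $b_{vj}=U_v^HA(I_v,j)$, so that $b_{ij}=A_{ij}$ at an output $i$. Column $j$ of $M$ is $U_{h(j)}z_j$, and therefore

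$$g(W,z)=f(W)+\tfrac12\sum_j\|z_j-b_{h(j)j}\|^2,\qquad f(W):=\tfrac12-\tfrac12\sum_j\|b_{h(j)j}\|^2. \tag{3}$$

The first line of (2) thus sets $z_j=b_{h(j)j}$, its optimal value. Since $\nabla_zg$ vanishes there, the second line is RGD on $f$. This is an instance of variable projection [13]. Unless stated otherwise, $z$ takes this optimal value, so $2f=\|M-A\|_F^2$.

**Error measure.** For hidden $v$ and $j\in J_v$, let

$$e_{vj}=(\mathrm I-W_vW_v^H)Q_v^HA(I_v,j),\qquad E_v=[e_{vj}]_{j\in J_v}.$$

This is the part of the target discarded at $v$. For hidden or output $v$, let $x_{vj}$ be the value of $v$ when input $j$ equals $1$ and all others vanish. Then $M(I_v,j)=U_vx_{vj}$. The first identity below is the usual orthogonality argument for nested bases; compare [7].

**Lemma 1.** *We have*

$$2f(W)=\sum_{v\text{ hidden}}\|E_v\|_F^2,\qquad \|b_{vj}-x_{vj}\|\le\sum_u\|e_{uj}\|, \tag{4}$$

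*where $u$ runs over the hidden vertices strictly before $v$ on the path from $j$.*

**Proof.** Stacking over the children $c$ of $v$ gives

$$(b_{cj})_c=W_vb_{vj}+e_{vj},\qquad (x_{cj})_c=W_vx_{vj}. \tag{5}$$

The two terms in the first equation are orthogonal, so $\sum_c\|b_{cj}\|^2=\|b_{vj}\|^2+\|e_{vj}\|^2$. The descendants of $j$ form a tree. Summing over this tree and then over $j$ proves the identity. For the inequality, subtract the equations in (5), use $\|W_{vc}\|\le1$, and start from $x_{h(j)j}=b_{h(j)j}$. ∎

**Main results.** We first exclude spurious local minima. As in [10], [11], we move a local minimizer without changing the function it computes. Here the move pushes the discarded energy towards the free layer.

**Theorem 1.** *For every unique-path network, with any widths, and every target in Definition 1, each local minimizer of (1) satisfies $M=A$.*

**Proof.** By (3), a local minimizer of $g$ has optimal $z$, and its $W$ is a local minimizer of $f$. Call $v$ *lossy* if $E_v\ne0$. Order the hidden vertices so that each precedes its descendants. Suppose $f$ has local minimizers with positive value. Among them choose one whose first lossy vertex $v$ is earliest.

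No ancestor of $v$ is lossy, so $x_{vj}=b_{vj}$ for all $j\in J_v$ by (4). Write $B=[b_{vj}]_j$, so that $Q_v^HA_v=W_vB+E_v$. Replace $W_v$ by an orthonormal $W'$, keeping $z$ and all other weights fixed. The loss becomes

$$\text{const}+\tfrac12\|A_v-Q_vW'B\|_F^2=\text{const}'-\langle W',(W_vB+E_v)B^H\rangle .$$

Stationarity in the tangent direction $E_vB^H$ gives $E_vB^H=0$. The row spaces of $B$ and $E_v$ are therefore orthogonal. Both lie in the row space of $A_v$, which has dimension at most $r_v$. Since $E_v\neq0$, we get $\operatorname{rank}B<r_v$.

Choose a unit vector $y$ with $y^HB=0$, and a unit vector $q$ in the range of $E_v$. Since $W_v^Hq=0$, the matrix

$$W_v(t)=W_v+\big((\cos t-1)W_vy+(\sin t)\,q\big)y^H$$

is orthonormal. It satisfies $W_v(t)B=W_vB$, so with the old $z$ the network still computes $M$. Hence $f(W(t))\le f(W)$. For small $t\ne0$, equality must hold, and $W(t)$ is again a local minimizer.

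However, $B(t)=B+(\sin t)\,yq^HE_v$ has larger Frobenius norm than $B$. Thus $\|E_v(t)\|_F<\|E_v\|_F$. Apart from $v$, only its ancestors can have a changed $E_u$. By (4), one of them is now lossy. This contradicts the choice of $v$. ∎

For the rest of this section we make the following assumption.

**Assumption 1.** *All widths equal $1$, and $|A_{ij}|\ge\sigma>0$ whenever there is a path from $j$ to $i$.*

We write $w_v,u_v$ for the unit vectors $W_v,U_v$, and set

$$s=\min_{v\text{ hidden}}\|A_v\|_F\in[\sigma,1],\qquad \delta=\frac{\sigma^2}{8L\sqrt n}.$$

Let $\omega(c,v)$ be the product of the weights from $c$ to $v$, with $\omega(c,c)=1$, and put $\omega_{vj}=\omega(h(j),v)$. Then

$$x_{vj}=\omega_{vj}z_j,\qquad u_v(i)=\omega(v,i),\qquad \sum_j|z_j|^2\le1 .$$

Along any path from $h(j)$, the number $|\omega_{vj}|$ starts at $1$ and does not increase. Finally, define

$$\gamma_v=\sum_{j\in J_v}b_{vj}\bar x_{vj}=\operatorname{tr}\big(M(I_v,J_v)^HA_v\big).$$

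The Riemannian gradient and Hessian of $f$ are those of the pullback $f\circ\operatorname{Retr}_W$ at zero.

**Lemma 2 (Smoothness and gradient bounds).** *Every pullback has an $8L^2$-Lipschitz gradient and a $32L^3$-Lipschitz Hessian. Moreover,*

$$\|\operatorname{grad}f\|^2\ge\sum_v|\gamma_v|^2\frac{\|E_v\|_F^2}{\|A_v\|_F^2}\ge\sum_v|\gamma_v|^2\|E_v\|_F^2, \tag{6}$$

$$f\le s^2/8\quad\Longrightarrow\quad\|\operatorname{grad}f\|^2\ge s^2f/2. \tag{7}$$

**Proof.** Fix tangent vectors $\Delta,\xi$ with $\|\xi\|=1$. Let $w_v(t)$ be the normalization of $w_v+\Delta_v+t\xi_v$, a vector of norm at least $1$. Identify a real plane containing this line with $\mathbb C$. Then $w_v(t)=e^{\mathrm i\phi(t)}$, where $\phi$ is the imaginary part of the logarithm of the line. Thus $|\phi^{(k)}|\le(k-1)!$, and $\|w_v^{(k)}\|\le k!\le2^k$ for $1\le k\le3$.

Since $u_v=(w_{vc}u_c)_c$, the Leibniz rule gives

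$$\|u_v^{(k)}\|\le\sum_{m=0}^k\binom km2^m\max_c\|u_c^{(k-m)}\| .$$

By induction, $\|u_v^{(k)}\|\le(2d)^k$ if all paths from $v$ have at most $d$ edges. Hence $|z_j^{(k)}|\le(2L)^k\|A(I_{h(j)},j)\|$, and (3) yields

$$|f^{(k)}|\le\tfrac12(4L)^k,\qquad k=1,2,3. \tag{8}$$

A symmetric multilinear form on a Euclidean space attains its norm on the diagonal, so the Lipschitz bounds follow.

Now move only $w_v$, in a unit direction $\Delta_v$ with $\Delta_v^Hw_v=0$. Its acceleration is $-w_v$. For $j\in J_v$, the part of $z_j$ that depends on $w_v$ is $\bar\omega_{vj}w_v^H(b_{cj})_c$. By (5),

$$\dot z_j=\bar\omega_{vj}\Delta_v^He_{vj},\qquad \ddot z_j=-\bar\omega_{vj}b_{vj}.$$

Since $f=\frac12-\frac12\sum_j|z_j|^2$, we obtain

$$\dot f=-\operatorname{Re}\Delta_v^H\sum_je_{vj}\bar x_{vj},\qquad \ddot f=\operatorname{Re}\gamma_v-\sum_j|\omega_{vj}|^2|\Delta_v^He_{vj}|^2. \tag{9}$$

The block $A_v$ has rank one. Write its columns as $\alpha_jy$ with $\|y\|=1$. Then $b_{vj}=\alpha_j\beta$ and $e_{vj}=\alpha_je$, where $|\beta|\le1$ and $\|e\|=\|E_v\|_F/\|A_v\|_F$. Consequently

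$$\Big\|\sum_je_{vj}\bar x_{vj}\Big\|=\|e\|\,\Big|\sum_j\alpha_j\bar x_{vj}\Big|\ge\|e\|\,|\gamma_v| .$$

Summing squares over $v$ and using $\|A_v\|_F\le1$ proves (6).

If $f\le s^2/8$, then $\|M-A\|_F\le s/2$, so $|\gamma_v|\ge\|A_v\|_F^2/2$. Now (7) follows from (6) and (4). ∎

The next lemma is a strict saddle property in the sense of [14]. The difficulty is that the negative term in (9) is invisible when the path weights $\omega_{vj}$ are small. We show that a small path weight creates a different descent direction, supported on two vertices.

**Lemma 3 (Riemannian strict saddle condition).** *If $\|\operatorname{grad}f(W)\|\le\delta^3/2$ and $\operatorname{Hess}f(W)\succeq-(\delta^2/4)\mathrm I$, then $f(W)\le\sigma^2/8$.*

**Proof.** By (6), for all hidden $v$ and $j\in J_v$,

$$|\gamma_v|\,\|e_{vj}\|\le\delta^3/2. \tag{10}$$

*Step 1: vertices with large path weight discard little.* We claim that $|\omega_{vj}|\|e_{vj}\|\le\delta$. Otherwise $\|e_{vj}\|>\delta$, and (10) gives $|\gamma_v|\le\delta^2/2$. Taking $\Delta_v=e_{vj}/\|e_{vj}\|$ in (9) then gives $\ddot f<-\delta^2/2$, contrary to the hypothesis.

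Combine the claim with (4) and the monotonicity of $|\omega_{vj}|$. For each hidden or output vertex $v$ reached from $j$, and each child $c$ of $v$,

$$|\omega_{vj}|\,|b_{vj}-x_{vj}|\le L\delta,\qquad |\omega_{vj}|\,|b_{cj}-x_{cj}|\le L\delta. \tag{11}$$

*Step 2: the path weights have a gap.* Call $(v,j)$ *active* if $|\omega_{vj}|\ge\sigma/4$. For such a pair, choose $i\in I_v$ with $|u_v(i)|\ge n^{-1/2}$. Then $|\omega_{ij}|\ge\sigma/(4\sqrt n)$, so (11) gives

$$|A_{ij}-x_{ij}|\le4L\sqrt n\,\delta/\sigma=\sigma/2 .$$

It follows that

$$|\omega_{vj}|\ge|x_{vj}|\ge|x_{ij}|\ge\sigma/2. \tag{12}$$

For hidden $v$, (11) also gives

$$\Big|\gamma_v-\sum_{k\in J_v}|x_{vk}|^2\Big|\le L\delta\sum_{k\in J_v}|z_k|\le L\delta\sqrt n=\sigma^2/8 .$$

Hence an active pair with $v$ hidden satisfies

$$|\gamma_v|\ge|x_{vj}|^2/2\ge\sigma^2/8. \tag{13}$$

*Step 3: every pair is active.* Suppose not. Since $(h(j),j)$ is always active, there are an input $j$ and an edge $p\to c$ such that $(p,j)$ is active and $(c,j)$ is not. By (12), $|w_{pc}|<1/2$. By (11) and (12), both $|b_{pj}-x_{pj}|$ and $|b_{cj}-x_{cj}|$ are at most $2L\delta/\sigma\le\sigma/4$. With (12) and (13), this gives

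$$|b_{cj}|\le\frac\sigma2,\qquad \frac\sigma4\le|b_{pj}|\le\frac32|x_{pj}|,\qquad |\gamma_p|\ge\frac29|b_{pj}|^2. \tag{14}$$

Choose $i\in I_c$ with $|\omega(c,i)|\ge n^{-1/2}$. Iterating (5) along the path from $c$ to $i$ yields

$$\sigma\le|A_{ij}|\le|b_{cj}|+\sum_v\|e_{vj}\|,$$

where the sum is over the hidden vertices of that path. One of them, which we call $v$, therefore satisfies

$$\|e_{vj}\|\ge\frac\sigma{2L},\qquad |\omega(c,v)|\ge n^{-1/2},\qquad |\gamma_v|\le\frac{L\delta^3}\sigma\le\frac{\delta^2}8. \tag{15}$$

The last bound uses (10).

We move $w_p$ and $w_v$ together. Project the coordinate vector of the child $c$ onto $w_p^\perp$, and normalize the result to a unit vector $q$. Its $c$-th entry is $q_c=\sqrt{1-|w_{pc}|^2}\ge1/2$. Set

$$\Delta_p=\tau q,\qquad \Delta_v=\zeta\frac{e_{vj}}{\|e_{vj}\|},\qquad \tau=\frac{\sigma}{4L\sqrt n\,|b_{pj}|}\le1,$$

where $\zeta\in\mathbb F$ has modulus $1$ and is chosen below. Each $z_k$ is affine in $\bar w_p$ and in $\bar w_v$ separately. For $k\in J_p$, the only path from $k$ to $v$ uses the edge $p\to c$. Hence

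$$\ddot z_k=\mathbf 1_{k\in J_p}\,\bar\omega_{pk}\Big(2\tau q_c\,\overline{\omega(c,v)}\,\Delta_v^He_{vk}-\tau^2b_{pk}\Big)-\mathbf 1_{k\in J_v}\,\bar\omega_{vk}b_{vk}.$$

The columns of $A_p$ are proportional and $b_{pj}\ne0$, so $e_{vk}=e_{vj}b_{pk}/b_{pj}$ for $k\in J_p$. Dropping the nonpositive term $-\sum_k|\dot z_k|^2$ from $\ddot f$, we get

$$\ddot f\le-\operatorname{Re}\sum_k\bar z_k\ddot z_k\le\tau^2|\gamma_p|+|\gamma_v|-2\tau q_c\|e_{vj}\|\operatorname{Re}\frac{\bar\zeta\,\overline{\omega(c,v)}\,\gamma_p}{b_{pj}} .$$

Choose $\zeta$ so that the last fraction is positive. By (15) and the definition of $\tau$, the subtracted term is at least $2\tau^2|\gamma_p|$. Using (14) and $\sigma\le1$,

$$\ddot f\le\frac{\delta^2}8-\frac29\cdot\frac{\sigma^2}{16L^2n}\le\frac{\delta^2}8-\frac{8\delta^2}9<-\frac{\delta^2}2 .$$

Since $\|\Delta\|^2=1+\tau^2\le2$, this contradicts the Hessian hypothesis.

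*Step 4: conclusion.* Now (13) holds at every hidden vertex. By (6) and (4), $\|\operatorname{grad}f\|^2\ge\sigma^4f/32$. Thus $f\le8\delta^6/\sigma^4\le\sigma^2/8$. ∎

To turn the lemmas into convergence guarantees, we use three published results.

- **(R1)** [15]. Let $f$ be real analytic on a compact analytic submanifold of Euclidean space. A sequence on it converges if it stops at critical points and, for some $\kappa>0$, satisfies $f(W^{(t)})-f(W^{(t+1)})\ge\kappa\|\operatorname{grad}f(W^{(t)})\|\,\|W^{(t+1)}-W^{(t)}\|$ for all $t$.
- **(R2)** [16]. Let $\Phi$ be a $C^1$ self-map of a manifold with everywhere invertible differential. The points whose orbits converge to a fixed point at which $D\Phi$ has an eigenvalue of modulus greater than $1$ form a null set.
- **(R3)** [17, Theorem 3.4]. *Perturbed RGD* takes RGD steps while the gradient is large. Otherwise it adds a small random tangent vector and takes a fixed number of gradient steps on the pullback. Suppose that the manifold has dimension $d$, that $f\ge f(W^{(0)})-D$, and that all pullbacks have $\ell$-Lipschitz gradients and $\rho$-Lipschitz Hessians on unit balls. Let $0<\epsilon_0\le\min\{\rho,\ell^2/\rho\}$ with $\epsilon_0^{3/2}\le3\sqrt\rho D$. With the parameters of [17] and probability at least $1-\eta$, the method visits a point with gradient norm at most $\epsilon_0$ and pullback Hessian at least $-\sqrt{\rho\epsilon_0}\,\mathrm I$. It uses $O(\ell D\epsilon_0^{-2}\Lambda^4)$ gradient evaluations, where $\Lambda=\log\big(2+\ell^2\sqrt dD/(\eta\sqrt\rho\,\epsilon_0^{5/2})\big)$.

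**Theorem 2.** *Under Definition 1 and Assumption 1, the following hold.*

*(a) Let $0<\mu<1/(8L^2)$. For almost every $W^{(0)}$ and every $z^{(0)}$, RGD (2) converges to weights with $M=A$. As soon as $f(W^{(t)})\le s^2/8$,*

$$f(W^{(t+1)})\le\Big(1-\frac{\mu s^2}4\Big)f(W^{(t)}). \tag{16}$$

*(b) Let $\epsilon,\eta\in(0,1/2)$. From any $W^{(0)}$, run perturbed RGD on $f$, and then run (2) with $\mu=1/(16L^2)$ from the iterate of least loss. With probability at least $1-\eta$, this gives $\|M-A\|_F\le\epsilon$ after*

$$O\Big(\frac{L^{16}n^4}{\sigma^{16}}\log^4\frac{Ln}{\sigma\eta}+\frac{L^2}{s^2}\log\frac1\epsilon\Big)$$

*gradient evaluations.*

**Proof.** (a) Write $G=\operatorname{grad}f$. By Lemma 2, each step decreases $f$ by at least $\mu\|G\|^2/2$. With (7), this proves (16). Each step has length at most $\mu\|G\|$, so (R1) applies with $\kappa=1/2$. The iterates converge, and the limit is critical because $\sum_t\|G(W^{(t)})\|^2<\infty$.

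Let $\Phi$ be the update map, which normalizes each $w_v-\mu G_v$, and let $H=\operatorname{Hess}f$. If $D\Phi[\xi]=0$, there are real numbers $\lambda_v$ with

$$\xi_v-\mu DG_v[\xi]=\lambda_v(w_v-\mu G_v).$$

On a product of spheres, $DG_v[\xi]=(H\xi)_v-\langle G_v,\xi_v\rangle w_v$. The normal component of the displayed equation gives $\lambda_v=\mu\langle G_v,\xi_v\rangle$. Pairing the equation with $\xi_v$ and summing gives

$$\|\xi\|^2-\mu\langle\xi,H\xi\rangle+\sum_v\lambda_v^2=0 .$$

Since $\mu\|H\|<1$, we have $\xi=0$. Thus $D\Phi$ is everywhere invertible.

At a critical point with $f>0$, (7) forces $f>s^2/8\ge\sigma^2/8$. By Lemma 3, $H$ has a negative eigenvalue there, so $D\Phi=\mathrm I-\mu H$ has an eigenvalue greater than $1$. By (R2), almost no initialization converges to such a point.

(b) Apply (R3) with $D=1$, $\ell=8L^2$, $\rho=32L^3$ and $\epsilon_0=\delta^4/(512L^3)$. Every edge lies on an input–output path, so $d\le2Ln^2$. We have $\epsilon_0\le\delta^3/2$ and $\sqrt{\rho\epsilon_0}=\delta^2/4$. By Lemma 3, with probability at least $1-\eta$ the best iterate has $f\le\sigma^2/8\le s^2/8$. This phase costs $O(L^8\delta^{-8}\Lambda^4)$ evaluations, which is the first term. The second follows from (16). ∎

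For the normalized Fourier and Hadamard matrices, $\sigma=1/n$ and $s^2=1/n$. Theorem 2 therefore learns them in $\operatorname{poly}(n)+O(n\log^2n\log(1/\epsilon))$ gradient evaluations. At zero loss each $u_v$ spans the columns of $A_v$. The learned Fourier factors are thus those of Cooley and Tukey, up to rescaling the hidden units.

Dyadic butterflies with independent real standard Gaussian weights are also learned in polynomial time. Such a weight $\theta$ has $\mathbb E|\theta|^{-1/2}<2$. By Markov's inequality, an unnormalized entry has modulus below $n^{-8}$ with probability at most $n^{-3}$, and the Frobenius norm exceeds $n^2$ with probability at most $n^{-2}$. So $\sigma\ge n^{-10}$ with probability at least $1-2/n$.

The landscape is also stable under small noise.

**Corollary 1.** *Suppose instead that $YX^H=A+\Xi$, where $\nu:=\|\Xi\|_F\le\delta^3/(32L)$, and let $\tilde f$ be the resulting loss after eliminating $z$. At every point with $\operatorname{grad}\tilde f=0$ and $\operatorname{Hess}\tilde f\succeq0$, the trained matrix satisfies $\|M-A\|_F\le17L\nu/s$.*

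**Proof.** The calculation behind (8) bounds the $k$-th derivative of $\tilde f-f$ by $(4L)^k(\nu+\nu^2/2)\le2\nu(4L)^k$. Hence $\|\operatorname{grad}f\|\le8L\nu\le\delta^3/4$, and the Hessian of $f$ is bounded below by $-32L^2\nu\ge-\delta^2/8$. Lemma 3 and (7) give $\sqrt{2f}\le16L\nu/s$. Fitting $z$ to $A+\Xi$ rather than $A$ changes $M$ by at most $\nu$ in Frobenius norm. ∎

The closest earlier results are [9] and [12]. The landscape theorem of [9] allows arbitrary targets but only two factors. Theorem 1 treats every depth, for representable targets. The guarantee of [12] allows more general losses, but concerns dense layers and needs an initialization near the solution. Theorem 2 is global and applies to sparse networks. Hierarchical algorithms [5]–[8] remain much faster than our bound, whose exponents we have not optimized. Their guarantees, however, do not cover end-to-end gradient training.

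## IV. Examples

Three exact examples show the role of each hypothesis. In the first two, the network is the unit-width dyadic butterfly with $L\ge3$, and the only nonzero entry of the target is $A_{11}=1$.

**Unconstrained weights have spurious local minima.** Let $\theta_1,\dots,\theta_L$ be the weights on the path from input $1$ to output $1$. The path from input $1$ to output $n/2$ shares only the edge $\theta_1$ with it. The path from input $n/2$ to output $1$ shares only $\theta_L$. These two side paths have no common vertex, since that would require $|I|,|J|\ge n/2$, whereas $|I||J|=n\ge8$.

Put weight $1$ on the unshared edges of the side paths and weight $0$ everywhere else. Then $M=0$ and $g=1/2$. For all sufficiently close unconstrained weights, the three entries just described give

$$2g\ge|1-\theta_1\cdots\theta_L|^2+\tfrac12|\theta_1|^2+\tfrac12|\theta_L|^2\ge1+|\theta_1\theta_L|\big(1-2|\theta_2\cdots\theta_{L-1}|\big)\ge1 .$$

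This is a spurious local minimum. By Theorem 1, problem (1) has none for the same target.

**Zero entries allow degenerate saddles.** For this target $f=\frac12-\frac12|\theta_2\cdots\theta_L|^2$. Where all $L-1$ factors vanish, both the gradient and the Hessian are zero, although $f=1/2$.

**Width two allows degenerate saddles.** Let two inputs feed a vertex $p$ of width $2$. Give $p$ two children $c_1,c_2$ of width $2$, each feeding three outputs. Take an orthonormal basis $y_1,y_2,y_3$ of $\mathbb R^3$ in which $y_1$ and $y_2$ have no zero entries. Set

$$A=\frac12\begin{bmatrix}y_1&y_2\\y_1&y_2\end{bmatrix},\qquad W_{c_1}=W_{c_2}=[\,y_1\ \ y_3\,],$$

and let the columns of $W_p$ be $(1,0,\pm1,0)^\top/\sqrt2$. The first column of $A$ is fitted exactly and the second is missed, so $f=1/4$.

Along any smooth feasible curve through this point, let $\alpha_k$ be the $y_2$-component of the velocity of the first column of $W_{c_k}$. The first column of $A$ contributes at least $\frac{t^2}8\sum_k|\alpha_k|^2-O(|t|^3)$ to $f$. The second contributes $\frac14-\frac{t^2}8\sum_k|\alpha_k|^2+O(|t|^3)$. Hence $f\ge\frac14-O(|t|^3)$. The point is critical and has a positive semidefinite Hessian, although no entry of $A$ vanishes.

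## V. Conclusion

Making every layer but one blockwise orthonormal removes all spurious local minima from realizable butterfly factorization, at any depth and width. For unit widths and targets with nonzero connected entries, it also gives a quantitative strict saddle property. In particular, perturbed RGD learns the FFT in polynomial time from any initialization. For wider vertices or targets with zeros, we have proved only the absence of spurious local minima. A convergence rate in those cases would have to handle the degenerate saddles of Section IV.
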